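# Sharp Bias Bounds for Scatter Estimators Based on the Spatial Rank Covariance Matrix and Other U-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified spatial rank covariance matrix, studied by Yu, Dang and Chen (2015), combines the eigenvectors of a U-statistic of order three with robust scales along them. We ask how far it can be improved by changing the U-statistic. Consider $d$-variate normal models with condition number at most $\kappa$ and a contamination fraction $\varepsilon\le1/4$, and measure bias by the condition number of the estimate relative to the true covariance matrix. The maximum bias of the rank estimator has order $1+\kappa\varepsilon^2$ for $d=2$, $1+\kappa\varepsilon/\log^2(1/\varepsilon)$ for $d=3$, and $1+\kappa\varepsilon$ for $d\ge4$.

Now allow any bounded, positive semidefinite kernel of order $m\ge3$ that has the invariance properties of the rank kernel and whose range lies in the span of the differences of its arguments. For $\kappa\ge\varepsilon^{-4m}$, the smallest possible maximum bias has order $\kappa\varepsilon^{2(m-1)}$ if $m\ge d+1$, and order $\kappa\varepsilon^{1+2(m-2)/(d-m)}$ if $d\ge\max(3m-4,6)$. Constants depend on $m$ and $d$. Between these ranges our bounds do not match, but they show that a bias of order at most $\kappa\varepsilon^2$ is attainable exactly when $d\le3m-4$.

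*Key words and phrases:* Scatter estimator; spatial rank; maximum bias; U-statistic; condition number; minimax lower bound.

## 1 Introduction

A simple way to estimate a scatter matrix robustly is to find its principal axes first and then estimate a univariate scale along each axis. Marden (1999) showed that spatial sign and rank covariance matrices have the correct axes under elliptical models, and Visuri, Koivunen and Oja (2000) combined these axes with robust scales. Yu, Dang and Chen (2015) studied the rank version, called the modified spatial rank covariance matrix (MRCM). They obtained affine equivariance at elliptical distributions, bounded influence functions for distinct eigenvalues, and a breakdown point equal to the upper bound for affine equivariant estimators. They also remarked that other orthogonally equivariant matrices could supply the axes.

A contaminated distribution is usually not elliptical, so these results do not control the bias uniformly over the scatter parameter. The difficulty is known qualitatively. In the discussion of Davies and Gather (2005), Tyler pointed out that re-estimating eigenvalues gives a high breakdown point even with nonrobust eigenvectors. Magyar and Tyler (2014), citing Hampel et al. (1986), note that the breakdown point "at the edge", that is, at singular models, is zero without affine equivariance. They also show that the efficiency of spatial sign eigenvectors can tend to zero near such models.

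Improvements of the spatial sign covariance matrix have been proposed by Croux, Dehon and Yadine (2010) and Raymaekers and Rousseeuw (2019). A minimax bias theory is available for affine equivariant M-estimators (Adrover, 1998). We know of no earlier result giving the order of the maximum bias of the MRCM, or the best order attainable with other U-statistics.

This paper makes three contributions, all for contaminated normal models in fixed dimension. First, we determine the order of the maximum bias of the MRCM. Second, we prove two lower bounds for a class of kernels that contains the spatial rank and spatial Kendall's tau kernels. They hold however the eigenvalues are estimated. Third, we construct kernels that attain these bounds for large condition numbers, when $m\ge d+1$ or $d\ge\max(3m-4,6)$.

The new kernels give weight to subsamples that are nearly affinely dependent. Searching for dependent subsamples is a familiar idea in subspace recovery (Hardt and Moitra, 2013; Arias-Castro and Wang, 2017), and Maunu and Lerman (2019) discuss its vulnerability to outliers that are themselves dependent. Our bounds give the best possible balance between these two effects in the ranges above.

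Section 2 defines the estimators and their maximum bias. Section 3 states the bounds, and Section 4 combines them into minimax rates. Section 5 discusses limitations. Proofs are collected in the Appendix.

## 2 Scatter estimators based on U-statistics

Throughout, $d\ge2$, $m\ge3$, $0<\varepsilon\le1/4$ and $\kappa\ge1$. The letters $c,C$ denote positive constants that depend only on $m$ and $d$ and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$. Norms are Euclidean or spectral.

### 2.1 Kernels

Let $\mathcal H_m$ be the set of bounded Borel functions $h(x_1,\dots,x_m)$ on $(\mathbb R^d)^m$, symmetric in their arguments and with values in the symmetric $d\times d$ matrices, that satisfy the following conditions.

- **(K1)** $h(aOx_1+b,\dots,aOx_m+b)=Oh(x_1,\dots,x_m)O^T$ for every $a>0$, orthogonal $O$ and $b\in\mathbb R^d$.
- **(K2)** $h(x_1,\dots,x_m)$ is positive semidefinite, and its range lies in the span of the differences $x_i-x_j$.

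Thus $h$ is a scale-free scatter matrix of $m$ points. The corresponding U-statistic estimates
$$T_h(P)=\int h\,dP^m .$$
We use the same notation when $P$ is a finite measure.

Let $S(x)=x/\|x\|$ with $S(0)=0$, and let $R(z,P)=\mathbb E_PS(z-X)$ be the spatial rank function. The spatial rank covariance matrix $\Sigma_R(P)=\mathbb E_P\{R(X,P)R(X,P)^T\}$ is $T_h(P)$ for
$$h(x_1,x_2,x_3)=\frac16\sum_{i,j,k\ \mathrm{distinct}}S(x_i-x_j)S(x_i-x_k)^T. \tag{1}$$

**Lemma 2.1** *The kernel (1) belongs to $\mathcal H_3$.*

Averaging $S(x_i-x_j)S(x_i-x_j)^T$ over the three pairs shows that the spatial Kendall's tau matrix also has a kernel in $\mathcal H_3$.

### 2.2 Modified estimator and maximum bias

Given a matrix functional $T$, let $u_1,\dots,u_d$ be an orthonormal eigenbasis of $T(P)$ and put
$$\tilde\Sigma(P)=\sum_{i=1}^d\mathrm{MAD}_P^2(u_i^TX)\,u_iu_i^T ,$$
where MAD is the median absolute deviation. The choice $T=\Sigma_R$ gives the MRCM.

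Write $\mathrm{cond}$ for the ratio of the largest to the smallest eigenvalue. Using the loss from the simulations of Yu, Dang and Chen (2015), define the *maximum bias*
$$B(T,\varepsilon,\kappa)=\sup\ \mathrm{cond}\{\Sigma^{-1}\tilde\Sigma(P)\}.$$
The supremum is over all $F=N(\mu,\Sigma)$ with $\mathrm{cond}(\Sigma)\le\kappa$, all $P=(1-\varepsilon)F+\varepsilon Q$ with $Q$ arbitrary, and all eigenbases in case of ties. For an affine equivariant estimator, the analogous supremum does not depend on $\kappa$.

For a unit vector $u$, let
$$K(u)=(u^T\Sigma u)(u^T\Sigma^{-1}u).$$

**Lemma 2.2** *For $F$ and $P$ as above and any orthonormal basis $u_1,\dots,u_d$,*
$$\max_iK(u_i)\le\mathrm{cond}\{\Sigma^{-1}\tilde\Sigma(P)\}\le C\max_iK(u_i).$$
*The left inequality remains true if the squared MADs are replaced by arbitrary positive numbers.*

Hence, up to a constant, the bias is determined by the axes alone.

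## 3 Bounds on the maximum bias

### 3.1 The MRCM

**Theorem 3.1** *We have $B(\Sigma_R,\varepsilon,\kappa)\asymp1+\kappa\, b_d(\varepsilon)$, where*
$$b_2(\varepsilon)=\varepsilon^2,\qquad b_3(\varepsilon)=\frac{\varepsilon}{\log^2(1/\varepsilon)},\qquad b_d(\varepsilon)=\varepsilon\quad(d\ge4).$$

**Remark 3.1** (i) A single distant point mass attains this order.

(ii) Turning the longest axis towards the shortest through an angle $\varepsilon$ produces a bias of order $1+\kappa\varepsilon^2$. For $d\ge3$ something worse happens. Two short axes can be turned through an angle that does not tend to zero with $\varepsilon$.

### 3.2 Lower bounds for all kernels

**Theorem 3.2** *Let $h\in\mathcal H_m$.*

*(a) In every dimension, $B(T_h,\varepsilon,\kappa)\ge c\,\kappa\,\varepsilon^{2(m-1)}$.*

*(b) If $d\ge2m$, then $B(T_h,\varepsilon,\kappa)\ge c\,\kappa\,\varepsilon^{1+2(m-2)/(d-m)}$.*

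**Remark 3.2** (i) The constants do not depend on $h$. The kernel may be discontinuous and may be chosen with knowledge of $\varepsilon$ and $\kappa$.

(ii) The proofs bound $K(u)$ from below. By Lemma 2.2, no other choice of eigenvalues can help, even one that uses the true $\Sigma$.

(iii) Part (a) does not use (K2).

### 3.3 Kernels attaining the bounds

For points $x_1,\dots,x_m$ with diameter $\Delta>0$, let
$$V=\Delta^{-2}\sum_{i<j}(x_i-x_j)(x_i-x_j)^T .$$
Fix a sufficiently large constant $\gamma=\gamma(m,d)$, chosen in Lemma 2 of the Appendix. For $0<t\le1$, let $E_t$ be the set of configurations with $\Delta>0$ and $\min_{i\ne j}\|x_i-x_j\|\ge\Delta/\gamma$ for which there are real numbers $c_i$ with
$$\sum_ic_i=0,\qquad1\le|c_i|\le\gamma,\qquad\Big\|\sum_ic_ix_i\Big\|\le\gamma t\Delta .$$
In words, the points are well separated and satisfy an approximate affine relation that involves all of them. Define
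$$g_t=1_{E_t}\,t(V+t^2I)^{-1/2},\qquad h_t=1_{E_t}I-g_t .$$
Then $h_t\in\mathcal H_m$, and both kernels have norm at most one.

If $m\ge d+1$, put $s=\varepsilon^{m-1}$ and $h^*=h_s$.

If $m\le d$, put $q=\max(d-m,2m-4)$ and $s=\varepsilon^{(m-2)/q}$. Let $\mathcal T=\{s,2s,4s,\dots\}\cap(0,1]$ and
$$h^*=\sum_{t\in\mathcal T}w(t)h_t,\qquad w(s)=1,\quad w(t)=s^qt^{1-q}\ \ (t>s). \tag{2}$$
In both cases $h^*$ belongs to $\mathcal H_m$ and depends on $\varepsilon$, but not on $\kappa$.

**Theorem 3.3** *Let $\kappa\ge\varepsilon^{-4m}$.*

*(a) If $m\ge d+1$, then $B(T_{h^*},\varepsilon,\kappa)\le C\kappa\,\varepsilon^{2(m-1)}$.*

*(b) If $m\le d$, then $B(T_{h^*},\varepsilon,\kappa)\le C\kappa\,\varepsilon^{1+2(m-2)/q}$, where $q=\max(d-m,2m-4)$.*

**Remark 3.3** (i) For $m\ge d+2$, the proof gives the bound $C(1+\kappa\varepsilon^{2(m-1)})$ for every $\kappa\ge1$.

(ii) Here is an informal explanation of the exponent in (b) for large $d$. If the model lies near a subspace of dimension $d-2$, then $E_s$ has probability about $s^{d-m}$. A fraction of about $\varepsilon$ of these subsamples contain an outlier. On the other hand, $m-1$ outliers and one regular point can imitate any configuration, with probability about $\varepsilon^{m-1}$. The two errors balance when $\varepsilon s^{d-m}=\varepsilon^{m-1}$. A short axis of variance $\delta^2$ gives a relative signal $\delta^2/s^2$, which is lost when $\delta^2<\varepsilon s^2$.

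## 4 Minimax bias and comparison

Let $B_m^*(\varepsilon,\kappa)=\inf_{h\in\mathcal H_m}B(T_h,\varepsilon,\kappa)$. Theorems 3.2 and 3.3 immediately give the following result.

**Theorem 4.1** *For $\kappa\ge\varepsilon^{-4m}$,*
$$B_m^*(\varepsilon,\kappa)\asymp\begin{cases}\kappa\,\varepsilon^{2(m-1)}&\text{if }m\ge d+1,\\[2pt] \kappa\,\varepsilon^{1+2(m-2)/(d-m)}&\text{if }d\ge\max(3m-4,6).\end{cases}$$
*Moreover, a bound $B_m^*(\varepsilon,\kappa)\le C\kappa\varepsilon^2$ holds for all $\varepsilon\le1/4$ and $\kappa\ge\varepsilon^{-4m}$ if and only if $d\le3m-4$.*

Table 1 compares the MRCM with the best kernel of the same order.

| Dimension | MRCM | Best kernel in $\mathcal H_3$ |
|---|---|---|
| $d=2$ | $\varepsilon^2$ | $\varepsilon^4$ |
| $d=3$ | $\varepsilon/\log^2(1/\varepsilon)$ | between $\varepsilon^4$ and $\varepsilon^2$ |
| $d=4,5$ | $\varepsilon$ | between $\varepsilon^4$ and $\varepsilon^2$ |
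| $d\ge6$ | $\varepsilon$ | $\varepsilon^{(d-1)/(d-3)}$ |

Table 1: Order of the maximum bias divided by $\kappa$, for $\kappa\ge\varepsilon^{-12}$.

The rank kernel is therefore not optimal in any dimension. For $d\ge6$, however, the largest possible gain is a factor of order $\varepsilon^{2/(d-3)}$, whose exponent tends to zero as $d$ grows.

## 5 Discussion

Re-estimating the eigenvalues of a U-statistic with kernel in $\mathcal H_m$ always leaves a maximum bias that grows linearly in the condition number. Raising the order $m$ improves only the coefficient of $\kappa$, and reaching the coefficient $\varepsilon^2$ requires $m\ge(d+4)/3$.

We have not determined the minimax rate for $m\le d<\max(3m-4,6)$, and we do not know whether Theorem 3.2(b) holds without positivity. The lower bounds extend to any model class that contains the normal models, but the upper bounds are proved only for normal models. Procedures with estimated centers, data-dependent cutoffs or iterated standardization are generally not U-statistics of fixed order and are not covered. The kernel $h^*$ serves to show sharpness. Its U-statistic has $\binom nm$ terms for a sample of size $n$, and we have not studied its efficiency.

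## 6 Appendix

Unless another $\Sigma$ is specified, equivariance lets us take $F=N(0,A^2)$ with $A=\mathrm{diag}(a_1,\dots,a_d)$ and $1=a_1\ge\dots\ge a_d\ge\kappa^{-1/2}$. We write an observation from $F$ as $AZ$, with $Z$ standard normal. Then
$$K(u)=\sum_{j,k}\frac{a_j^2}{a_k^2}\,u_j^2u_k^2, \tag{3}$$
where $u_j$ now denotes a coordinate of $u$.

We use two elementary facts. If $u$ is a unit eigenvector of $\mathrm{diag}(\tau_1,\dots,\tau_d)+H$ with $H$ symmetric, then
$$|\tau_j-\tau_k|\,|u_ju_k|=|u_j(Hu)_k-u_k(Hu)_j|\le\|H\|. \tag{4}$$
If a nonzero positive semidefinite $2\times2$ matrix has off-diagonal entry $x$ and trace $y$, then its unit eigenvectors satisfy
$$|u_1u_2|\ge|x|/y, \tag{5}$$
because $|x|$ equals $|u_1u_2|$ times the eigenvalue gap.

**Proof of Lemma 2.1:** Only positivity needs proof. If two points coincide, the kernel has the form $SS^T/3$. Otherwise let $a,b\le l$ be the side lengths of the triangle. Let $x,y,z$ be the inner products of a fixed vector $\xi$ with the corresponding unit side directions, oriented cyclically. Then $ax+by+lz=0$, and
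$$3\xi^Th\xi=-(xy+yz+zx)=\{ax^2+by^2+(a+b-l)xy\}/l .$$
This is nonnegative because $0\le a+b-l\le\min(a,b)$. □

**Proof of Lemma 2.2:** For any unit vector $u$, the largest eigenvalue of $\Sigma^{-1}\tilde\Sigma$ is at least $u^T\Sigma^{-1}u/u^T\tilde\Sigma^{-1}u$, and the smallest is at most $u^T\tilde\Sigma u/u^T\Sigma u$. If $u$ is an eigenvector of $\tilde\Sigma$, the ratio of these two numbers is $K(u)$.

Since $\varepsilon\le1/4$, an interval with probability at least $1/2$ under a projection of $P$ has probability at least $1/3$ under the same projection of $F$. An interval with probability above $2/3$ under $F$ has probability above $1/2$ under $P$. It follows that $\mathrm{MAD}_P^2(u^TX)\asymp u^T\Sigma u$. So it suffices to consider $\Sigma_0=\sum_i(u_i^T\Sigma u_i)u_iu_i^T$, for which
$$\mathrm{cond}(\Sigma^{-1}\Sigma_0)\le\mathrm{tr}(\Sigma^{-1}\Sigma_0)\,\mathrm{tr}(\Sigma_0^{-1}\Sigma)=d\sum_iK(u_i).\qquad\square$$

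**Proof of Theorem 3.1:** By sign symmetry, $\Sigma_R(F)=\mathrm{diag}(r_1,\dots,r_d)$. With $\ell=\log(e/a_2)$, we claim that
$$r_1\asymp1,\qquad r_j\asymp a_j^2\ell^2\quad(j\ge2). \tag{6}$$
The $j$th rank coordinate is $R_j(Az,F)=a_j\mathbb E\{(z_j-Z_j)/\|A(z-Z)\|\}$. Integration over $Z_1$ gives
$$\mathbb E_{Z_1}\|A(z-Z)\|^{-1}\le C\{\ell+\log_+(1/|z_2-Z_2|)\}.$$
By the Cauchy–Schwarz inequality, $|R_j(Az,F)|\le Ca_j\ell(1+|z_j|)$ for $j\ge2$. Together with $r_1\le1$, this proves the upper bounds in (6).

For the lower bounds, let $Y$ be the difference of two independent copies of $Z$. Then
$$r_j^{1/2}\ge\mathbb E\{Z_jR_j(AZ,F)\}=\tfrac12a_j\,\mathbb E\{Y_j^2/\|AY\|\}.$$
For $j=1$, use $\|AY\|\le\|Y\|$. For $j\ge2$, restrict to $|Y_j|\ge1$ and $\|(Y_2,\dots,Y_d)\|\le2$. The last expectation is then at least $c\int_0^1(y+2a_2)^{-1}dy\ge c\ell$. This proves (6).

*Upper bound.* The kernel is bounded, so $\|\Sigma_R(P)-\Sigma_R(F)\|\le C\varepsilon$. Let $u$ be a unit eigenvector of $\Sigma_R(P)$. Terms of (3) with $a_j/a_k\le C_0$ are bounded. If the constant $C_0$ is large enough, (6) gives $r_k\le r_j/2$ for all other terms. For $j=1$ this uses $\ell\le\log(e/a_k)$. By (4), each of these terms is at most
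$$C\kappa a_j^2\min(1,\varepsilon^2/r_j^2).$$
This is at most $C\kappa\varepsilon^2$ for $j=1$, and at most $C\kappa a_j^2\varepsilon/r_j\le C\kappa\varepsilon/\ell^2$ for $j\ge2$. The cases $d=2$ and $d\ge4$ follow.

For $d=3$ only $j=2$ remains. If $a_2\le\varepsilon^{1/4}$, then $\ell\ge c\log(1/\varepsilon)$. Otherwise the term is at most $C\kappa\varepsilon^2/a_2^2\le C\kappa\varepsilon^{3/2}\le C\kappa b_3(\varepsilon)$.

*Lower bound.* Since $B\ge1$, we may assume $\kappa b_d(\varepsilon)\ge1$. Take $\Sigma=\mathrm{diag}(1,\dots,1,a^2,\kappa^{-1})$, with $a=1$ for $d=2$ and $a^2=b_d(\varepsilon)$ for $d\ge3$. Let $Q$ be the point mass at $\Lambda v$, where $v=(e_{d-1}+e_d)/\sqrt2$. As $\Lambda\to\infty$, the rank of a regular point $z$ tends to $(1-\varepsilon)R(z,F)-\varepsilon v$, and the rank of the outlier tends to $(1-\varepsilon)v$. Hence
$$\Sigma_R(P)\to(1-\varepsilon)^3\Sigma_R(F)+\varepsilon(1-\varepsilon)vv^T .$$
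By sign symmetry, the last two coordinates form a diagonal block of $\Sigma_R(P)$. For large $\Lambda$, its off-diagonal entry is at least $\varepsilon/4$. Its trace is at most $1$ for $d=2$, and at most $C\varepsilon$ for $d\ge3$ by (6). Now (5) gives an eigenvector with $K(u)\ge\kappa a^2u_{d-1}^2u_d^2\ge c\kappa b_d(\varepsilon)$. □

The proof of Theorem 3.2 uses the following lemma, which lets one regular point and $m-1$ outliers imitate almost any configuration.

**Lemma 1** *Let $h$ be bounded and satisfy (K1), and put $\varphi(y)=h(0,y_1,\dots,y_{m-1})$. Let $y$ be a Lebesgue point of $\varphi$. If $X_0,\dots,X_{m-1}$ are independent with a nonsingular normal law $F$, then*
$$\mathbb E\,h(X_0,X_1+\Lambda y_1,\dots,X_{m-1}+\Lambda y_{m-1})\to\varphi(y)\qquad(\Lambda\to\infty).$$
*Moreover, $(Oy_1,\dots,Oy_{m-1})$ is a Lebesgue point for every orthogonal $O$.*

**Proof:** By (K1), the expectation is $\mathbb E\varphi(y+U/\Lambda)$, where $U=(X_i-X_0)_{i\ge1}$ has a bounded density. On $\|U\|\le r$, use the definition of a Lebesgue point. On the complement, use boundedness, and then let $r\to\infty$. The last statement follows from (K1). □

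**Proof of Theorem 3.2(a):** Take $\Sigma=\mathrm{diag}(1,\dots,1,\kappa^{-1})$. Subtracting $(\mathrm{tr}\,h)I/d$ does not change eigenvectors, so assume that $h$ has trace zero. Let $M$ be the Lebesgue essential supremum of $\|h\|$. If $M=0$, then $T_h(F)=0$, and $u=(e_1+e_d)/\sqrt2$ gives $K(u)\ge\kappa/4$.

Otherwise choose a Lebesgue point with $\|\varphi(y)\|>M/2$. The extreme eigenvalues of $\varphi(y)$ differ by more than $M/2$, so after a rotation $\varphi(y)_{1d}>M/4$. Let $F_i$ be $F$ translated by $\Lambda y_i$, with $\Lambda$ large.

The $(1,d)$ entry of $T_h(F+\sum_it_iF_i)$ is a polynomial in $(t_1,\dots,t_{m-1})$ of degree at most $m$. By Lemma 1, its coefficient of $t_1\cdots t_{m-1}$ is at least $cM$. All norms on this space of polynomials are equivalent. After rescaling, we therefore find a point of $[0,\varepsilon/m]^{m-1}$ at which the entry has absolute value at least $c\varepsilon^{m-1}M$.

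Normalize the corresponding measure to a probability $P$. It is an $\varepsilon$-contamination of $F$, and $|T_h(P)_{1d}|\ge c\varepsilon^{m-1}M$. Since $P$ is absolutely continuous, $\|T_h(P)\|\le M$. By the spectral decomposition, some unit eigenvector has $|u_1u_d|\ge c\varepsilon^{m-1}$. Now apply (3). □

**Proof of Theorem 3.2(b):** We build two contaminated measures and show that the axes are wrong for at least one of them. Put
$$q=d-m\ge m,\qquad s=\tfrac12\varepsilon^{(m-2)/q},\qquad\lambda=(\rho\varepsilon)^{-1/2},\qquad\delta=s/\lambda .$$
Here $\rho\in(0,1]$ is a constant to be chosen at the end, and no constant before that point depends on it. Note that $\varepsilon\le2s$ and $s^q\asymp\varepsilon^{m-2}$. It suffices to prove $B\ge c\kappa\delta^2$, so assume $\kappa\delta^2\ge1$.

*Step 1: the two measures.* With $v_\pm=(e_{d-1}\pm e_d)/\sqrt2$, let $F=N(0,\Sigma)$, where
$$\Sigma=\sum_{j\le d-2}e_je_j^T+\delta^2v_+v_+^T+\kappa^{-1}v_-v_-^T .$$
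As in part (a), the case $h=0$ almost everywhere is immediate. Otherwise normalize $\operatorname{ess\,sup}\|h\|=1$ and choose a Lebesgue point with $\|\varphi(y)\|>1/2$. By (K2), we can rotate so that $e_{d-1}$ is a leading eigenvector of $\varphi(y)$ and every $y_i$ is orthogonal to $e_d$. Fix $\Lambda$ so large that the $(d-1,d-1)$ entry of the expectation in Lemma 1 is at least $1/4$.

Let $J=\mathrm{diag}(-I_{d-2},I_2)$. Let $Q$ be the uniform mixture of the $2(m-1)$ translates of $F$ by $\Lambda y_i$ and $\Lambda Jy_i$. Define
$$\mu_1=F+\tfrac\varepsilon2Q,\qquad\mu_2=\mu_1+\tfrac\varepsilon2\mu_1',$$
where $\mu_1'$ is the image of $\mu_1$ when the last coordinate is multiplied by $\lambda$.

After normalization, both measures are $\varepsilon$-contaminations of $F$, because $(1+\varepsilon/2)^{-2}\ge1-\varepsilon$. Both are invariant under $J$, so the last two coordinates form a diagonal block of $T_h(\mu_i)$. Call its diagonal entries $\alpha_i$ and $\beta_i$, in that order. Positivity and the choice of $\Lambda$ give
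$$\alpha_1\ge c\varepsilon^{m-1}. \tag{7}$$
We shall prove that
$$\alpha_2\le C\alpha_1,\qquad\beta_1\le C\rho(\beta_2+\alpha_1). \tag{8}$$

*Step 2: expansion.* A *pattern* $\pi$ assigns to each argument of $h$ either $F$ or one of the translates. If it uses translates $f$ times, its weight in $\mu_1^m$ is $w_\pi\asymp\varepsilon^f$. For $I\subset\{1,\dots,m\}$, let $\alpha(\pi,I)$ and $\beta(\pi,I)$ be the last two diagonal entries of $\mathbb Eh$ when the points follow $\pi$ and those indexed by $I$ have their last coordinate multiplied by $\lambda$. Then
$$\alpha_1=\sum_\pi w_\pi\alpha(\pi,\emptyset),\qquad\alpha_2=\sum_{\pi,I}w_\pi(\varepsilon/2)^{|I|}\alpha(\pi,I),$$
and the same formulas hold for $\beta_1,\beta_2$. All terms are nonnegative.

Let $X$ be the $d\times m$ data matrix. Let $N$ be an $m\times(m-1)$ matrix with orthonormal columns orthogonal to $(1,\dots,1)^T$, and put $D=XN$. When $D$ has full column rank, (K1) and (K2) give
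$$h=D\,\Gamma(D^TD)\,D^T$$
for a positive semidefinite matrix function $\Gamma$. Indeed, two such matrices $D$ with the same Gram matrix differ by an orthogonal map. We have $\|h\|=\|G^{1/2}\Gamma(G)G^{1/2}\|$ for $G=D^TD$. Since a Wishart density is positive on the positive definite cone, our normalization gives $\Gamma(G)\le G^{-1}$ for almost every $G$.

Fix $\pi$, and write the last two rows of $D$ as $\xi^T$ and $\eta_I^T$. Before multiplication by $\lambda$, the last row of $X$ is a vector $b$ of independent centered normal variables with variance at most $\delta^2$. With $t=\lambda\|b\|$, we have
$$\|\eta_I\|\le t,\qquad\|\eta_\emptyset\|\le t/\lambda,\qquad\sum_{i=1}^m\eta_{\{i\}}=(m+\lambda-1)\eta_\emptyset . \tag{9}$$
Since $\lambda\delta=s\le1/2$, also $\mathbb E\,t^ke^{t^2/2}\le Cs^k$ for $0\le k\le d$.

The first $d-2$ rows of $D$ form a matrix $D_0$ that is independent of the last two rows. It is a standard Gaussian matrix plus a mean of rank at most $f$.

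*Step 3: patterns with $f\le m-3$.* After a rotation of the first $d-2$ coordinates, $n=d-2-f$ rows of $D_0$ are centered. Therefore
$$D^TD=W+G_0+\eta_I\eta_I^T,\qquad G_0\ge\xi\xi^T,$$
where $W$ is standard Wishart of dimension $m-1$ with $n$ degrees of freedom, independent of $(G_0,\xi,b)$.

The density of $W$ is proportional to $\det(W)^{(n-m)/2}e^{-\mathrm{tr}W/2}$, and each diagonal entry of $W^{-1}$ is the reciprocal of a $\chi^2_{n-m+2}$ variable (Muirhead, 1982, Section 3.2). Here $n-m+2=q-f\ge3$. Given $b$, the density of $W+\eta_I\eta_I^T$ relative to that of $W$ is thus
$$L_I=e^{\|\eta_I\|^2/2}\,(1-\eta_I^TW^{-1}\eta_I)_+^{(n-m)/2}\le e^{t^2/2}.$$
Writing $\Gamma=\Gamma(W+G_0)$, we obtain
$$\alpha(\pi,I)=\mathbb E(\xi^T\Gamma\xi\,L_I),\qquad\beta(\pi,I)=\mathbb E(\eta_I^T\Gamma\eta_I\,L_I).$$
Almost surely $\xi^T\Gamma\xi\le1$ and $\|\Gamma\|\le\omega:=\mathrm{tr}\,W^{-1}$.

On the event $\mathcal G=\{t\le1,\ t^2\omega\le1/2\}$, we have $L_I\asymp1$ for every $I$. The bound $\Pr(\omega>x)\le Cx^{-(q-f)/2}$ gives
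$$\Pr(\mathcal G^c\mid t)\le Ct^{q-f},\qquad\mathbb E(\omega1_{\mathcal G^c}\mid t)\le Ct^{q-f-2}.$$
Also, (9) and convexity give
$$\eta_\emptyset^T\Gamma\eta_\emptyset\le m\lambda^{-2}\sum_i\eta_{\{i\}}^T\Gamma\eta_{\{i\}} .$$
Splitting the expectations over $\mathcal G$ and $\mathcal G^c$ now yields
$$\alpha(\pi,I)\le C\alpha(\pi,\emptyset)+Cs^{q-f},\qquad\beta(\pi,\emptyset)\le C\lambda^{-2}\Big\{\sum_i\beta(\pi,\{i\})+s^{q-f}\Big\}. \tag{10}$$
Because $\varepsilon\le2s$, the remainders satisfy $w_\pi s^{q-f}\le Cs^q\le C\varepsilon^{m-2}$.

*Step 4: patterns with $f\ge m-2$.* Their terms in $\alpha_2$ with $I\ne\emptyset$ are at most $C\varepsilon^{m-1}$. For $\beta_1$, use $\Gamma(D^TD)\le(D_0^TD_0)^{-1}$. Each diagonal entry of this inverse is the reciprocal of the squared distance from one column of $D_0$ to the span of the others. Conditionally on those columns, the squared distance is noncentral $\chi^2_q$, so the expected reciprocal is at most $1/(q-2)$. By independence,
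$$w_\pi\beta(\pi,\emptyset)\le C\varepsilon^{m-2}\,\mathbb E\|\eta_\emptyset\|^2\le C\lambda^{-2}\varepsilon^{m-2}.$$

*Step 5: conclusion.* Summing (10) and the bounds of Step 4 gives
$$\alpha_2\le C(\alpha_1+\varepsilon^{m-1}),\qquad\beta_1\le C\lambda^{-2}(\beta_2/\varepsilon+\varepsilon^{m-2}).$$
By (7) and $\lambda^{-2}=\rho\varepsilon$, this proves (8).

If both $\alpha_1\le2\beta_1$ and $\beta_2\le2\alpha_2$, then (8) gives $\alpha_1\le C\rho\alpha_1$. Choose $\rho$ so small that this is impossible. Then $|\alpha_i-\beta_i|>(\alpha_i+\beta_i)/3$ for some $i$. In the basis $v_\pm$, the corresponding block has off-diagonal entry $(\alpha_i-\beta_i)/2$ and trace $\alpha_i+\beta_i$. By (5), it has a unit eigenvector with $|u^Tv_+|\,|u^Tv_-|\ge1/6$. Hence $K(u)\ge\kappa\delta^2/36$. □

For Theorem 3.3 we need estimates for $h_t$ and $g_t$. Put
$$p(t)=\prod_{j=m-1}^d\min(1,t/a_j),$$
where an empty product equals one.

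**Lemma 2** *There is a constant $\gamma=\gamma(m,d)$ for which the following hold. Let $0<t\le1$, and let $X_1,\dots,X_m$ be independent.*

*(a) If all the points have law $F$, then $\mathbb Eh_t$ and $\mathbb Eg_t$ are diagonal, and*
$$(\mathbb Eh_t)_{jj}\ge c\,p(t)\min(1,a_j^2/t^2),\qquad(\mathbb Eg_t)_{jj}\ge\frac{c\,p(t)\,t}{a_j+t}.$$
*For $j\ge2$, also $(\mathbb Eh_t)_{jj}\le Ca_j/t$.*

*(b) If $X_1,X_2$ have law $F$ and the other laws are arbitrary, then $\mathbb E\|g_tA\|\le Ct$. If in addition $m\le d$, then $\Pr(E_t)\le Cp(t)$.*

**Proof:** (a) Write $X_i=AZ_i$. Diagonality follows from sign symmetry. On $E_t$,
$$\tfrac12V(V+t^2I)^{-1}\le h_t\le V(V+t^2I)^{-1}. \tag{11}$$
Thus $(h_t)_{jj}\le\min(1,V_{jj}/t^2)\le V_{jj}^{1/2}/t$. The diameter is at least the range of the first coordinates. That range has an integrable reciprocal because $m\ge3$, and it is independent of the other coordinates. This proves the upper bound.

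For the lower bounds, put $k=\min(m-2,d)$. Fix $y_1,\dots,y_{m-1}$ that affinely span $\mathbb R^k$, with average $y_m$, such that all $m$ first coordinates are distinct. Suppose that $Z_i$ lies in a sufficiently small fixed ball around $(y_i,0)$ for $i<m$, and that the first $k$ coordinates of $Z_m$ lie in such a ball around $y_m$. We can then write
$$Z_m=\sum_{i<m}\theta_iZ_i+(0,\zeta),\qquad\sum_i\theta_i=1,\quad\frac1{2m}\le\theta_i\le1,$$
where the $\theta_i$ depend continuously on the first $k$ coordinates of the points and on nothing else. Let $\mathcal A$ be the event that these conditions hold and
$$\tfrac12\min(1,t/a_j)\le\zeta_j\le\min(1,t/a_j)\qquad(j>k).$$
All $Z_i$ are bounded on $\mathcal A$, so $\Pr(\mathcal A)\ge cp(t)$. On $\mathcal A$, all pairwise distances between the $X_i$ are of order one, and $\|A(0,\zeta)\|\le\sqrt d\,t$. The coefficients $2m(\theta_1,\dots,\theta_{m-1},-1)$ show that $\mathcal A\subset E_t$ if $\gamma$ is large enough. This fixes $\gamma$.

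On $\mathcal A$, any linear combination $v$ of the $X_i$ with bounded coefficients summing to zero satisfies $V\ge cvv^T$. By (11) and the operator monotonicity of $x/(x+t^2)$,
$$(h_t)_{jj}\ge c\,v_j^2/(t^2+\|v\|^2).$$
For $j>k$, take $v=A(0,\zeta)$. For $j\le k$, use the combination for which the first $k$ coordinates of $A^{-1}v$ equal $e_j$. It has $v_j=a_j$ and $\|v\|\le Ca_j$. In both cases $(h_t)_{jj}\ge c\min(1,a_j^2/t^2)$.

Finally, $V_{jj}\le Ca_j^2$ on $\mathcal A$. Jensen's inequality gives $(g_t)_{jj}\ge t(V_{jj}+t^2)^{-1/2}\ge ct/(a_j+t)$.

(b) Write $X_i=AZ_i$ for $i=1,2$, and condition on $X_2,\dots,X_m$. On $E_t$, the point $X_1$ is within distance $\gamma t\Delta$ of an affine combination of the others with bounded coefficients. Moreover,
$$\Delta\le\gamma(\|Z_1\|+\|Z_2\|). \tag{12}$$
Let $\Delta'$ be the diameter of $X_2,\dots,X_m$. We may assume $\Delta'>0$, and $\Delta/\gamma\le\Delta'\le\Delta$ on $E_t$. Put
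$$W=\sum_{2\le i<j}(X_i-X_j)(X_i-X_j)^T+t^2\Delta'^2I,\qquad r=\|W^{-1/2}A\| .$$
Since $\Delta^2(V+t^2I)\ge W$, we have $\|g_tA\|\le t\Delta r\,1_{E_t}$. On $E_t$ we also have $\|W^{-1/2}(X_1-X_2)\|\le C$, which confines $Z_1$ to a slab of width $C/r$ determined by the other points. By (12), the conditional expectation of $\|g_tA\|$ is at most $Ct(1+\|Z_2\|)$. This proves the first claim.

Now let $m\le d$. Enlarge the affine hull of $X_2,\dots,X_m$, if necessary, to dimension $m-2$, and let $\Pi$ project onto the directions orthogonal to it. By (12),
$$1_{E_t}\le\exp\Big\{\frac{\|Z_1\|^2+\|Z_2\|^2}4-\frac{\|\Pi(AZ_1-X_2)\|^2}{8\gamma^4t^2}\Big\}.$$
Gaussian integration over $Z_1$ bounds the conditional probability of $E_t$ by
$$Ce^{\|Z_2\|^2/4}\det\{I+\Pi A^2\Pi/(2\gamma^4t^2)\}^{-1/2}.$$
By interlacing, the $d-m+2$ nonzero eigenvalues of $\Pi A^2\Pi$ are at least $a_{m-1}^2,\dots,a_d^2$, respectively. The determinant factor is therefore at most $Cp(t)$. Integrate over $Z_2$. □

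**Proof of Theorem 3.3(a):** Here $s=\varepsilon^{m-1}$. If $m=d+1$ and $a_d>s$, then $K(u)\le s^{-2}\le\kappa s^2$ for every unit vector $u$. In all other cases $p(s)=1$, which we now assume.

The matrices $T_{h_s}(P)$ and $T_{g_s}(P)$ have the same eigenvectors. Expand $P^m=\{(1-\varepsilon)F+\varepsilon Q\}^m$ and write $T_{g_s}(P)=T_0+H$, where $T_0$ collects the terms with at least two points from $F$. Then $\|H\|\le Cs$. With $\bar A=A+sI$, Lemma 2 and positivity give
$$\|T_0\bar A\|\le Cs,\qquad T_0\ge cs\bar A^{-1}.$$
Thus $T_0\bar A/s$ has bounded norm and determinant bounded below. It follows that $\|(T_0\bar A)^{-1}\|\le C/s$. Also $\|T_0^{-1}\|\le C/s$.

Let $(T_0+H)u=\nu u$ with $\|u\|=1$. Then $\|T_0u\|\le|\nu|+\|H\|$ and $|\nu|\,\|T_0^{-1}u\|\le1+\|H\|\,\|T_0^{-1}\|$. Hence
$$\|T_0u\|\,\|T_0^{-1}u\|\le1+2\|H\|\,\|T_0^{-1}\|\le C .$$
Since $\bar Au=(\bar AT_0)T_0^{-1}u$ and $\bar A^{-1}u=(T_0\bar A)^{-1}T_0u$, we get $\|\bar Au\|\,\|\bar A^{-1}u\|\le C$. Therefore
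$$K(u)\le C(1+s/a_d)^2\le C(1+\kappa s^2).$$
Lemma 2.2 completes the proof. □

**Proof of Theorem 3.3(b):** Here $q\ge2$, $s^q=\varepsilon^{m-2}$ and $s^2\ge\varepsilon$. The weights in (2) have sum at most $2$, and $w(t)\ge s^qt^{1-q}$ for all $t\in\mathcal T$. Put
$$p_*=\sum_{t\in\mathcal T}w(t)p(t).$$
The largest element of $\mathcal T$ exceeds $1/2$, so $p_*\ge cs^q$.

Write $T_{h^*}(P)=\mathrm{diag}(\tau_1,\dots,\tau_d)+H$, where the diagonal part is $(1-\varepsilon)^mT_{h^*}(F)$. By Lemma 2(b), the terms of $H$ with at least two points from $F$ have total norm at most $C\varepsilon p_*$. The other terms have total norm at most $C\varepsilon^{m-1}=C\varepsilon s^q$. Hence
$$\|H\|\le C\varepsilon p_* . \tag{13}$$

We claim that, for $j\le d-1$,
$$\tau_j\ge\begin{cases}c\,p_*a_j^2/s^2&\text{if }a_j\le s,\\ c\,p_*a_j&\text{if }a_j>s.\end{cases} \tag{14}$$
Let $t_0$ be the largest element of $\mathcal T$ not exceeding $\max(a_j,s)$. Then $a_d\le a_{d-1}\le2t_0$. Besides the factors with these two indices, $p$ has $d-m\le q$ factors. Consequently $p(t)\le4(t/t_0)^qp(t_0)$ for $t\ge t_0$, and
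$$\sum_{t>t_0}w(t)p(t)\le8(s/t_0)^qp(t_0).$$
If $a_j\le s$, then $t_0=s$ and $p_*\le9p(s)$. Lemma 2(a), applied to $h_s$, gives the first case of (14).

If $a_j>s$, then $(s/t_0)^q\le w(t_0)/t_0\le2w(t_0)/a_j$. Therefore
$$p_*\le\frac{17}{a_j}\sum_{t\le t_0}w(t)p(t)\le\frac{C\tau_j}{a_j},$$
where the last step uses Lemma 2(a). This proves (14).

Let $u$ be a unit eigenvector of $T_{h^*}(P)$. In (3), the terms with $j\ge k$ are at most one, so consider $j<k$.

If $\tau_k\le\tau_j/2$, then (4) and (13) bound the term by $C\kappa a_j^2\min\{1,(\varepsilon p_*/\tau_j)^2\}$. By (14), this is at most $C\kappa\varepsilon^2$ when $a_j>s$, and at most $C\kappa\varepsilon s^2$ when $a_j\le s$.

If $\tau_k>\tau_j/2$, then (14) and Lemma 2(a) give
$$cs^qa_j^2\le\tau_j<2\tau_k\le Ca_k/s ,$$
so the term is at most $a_j^2/a_k^2\le Cs^{-q-1}\sqrt\kappa$.

Since $\varepsilon\le s^2$, we have shown that
$$K(u)\le C\big(1+\kappa\varepsilon s^2+s^{-q-1}\sqrt\kappa\big).$$
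Finally, $\varepsilon s^{q+3}\ge\varepsilon^{m+1/2}$. For $\kappa\ge\varepsilon^{-4m}$, the right side is therefore at most $C\kappa\varepsilon s^2=C\kappa\varepsilon^{1+2(m-2)/q}$. Apply Lemma 2.2. □
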